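\documentclass[11pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\hS}{\hat{S}}

\begin{document}

\title{The Exact Worst-Case Gap of the Virtual-Channel Outer Bound for
Source Broadcast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yu \emph{et al.} \cite{comments} interpreted the known outer bound for
Gaussian source broadcast as an inclusion of capacity regions: the region
of the virtual channel from the source to the reconstructions must fit
inside that of the physical channel. We determine exactly how much
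bandwidth this condition can miss, in the worst case over finite-alphabet
sources and distortion measures. For every $K$-user Gaussian or discrete
memoryless broadcast channel, degraded or not, with positive
point-to-point capacities $C_1,\dots,C_K$, the gap is the least factor by
which the capacity region must be scaled to contain $(C_1,\dots,C_K)$.
This equals the worst-case gap of the trivial outer bound, under
bandwidth compression and expansion alike. For degraded channels we also
find the exact worst-case gap of the stronger, nested form of the
condition. It can be arbitrarily close to $K$, and it is approached by
sparse binary sources with Hamming distortion. The lower bounds on both
gaps follow from a new single-letter outer bound.
\end{abstract}

\section{Introduction and Preliminaries}

Yu \emph{et al.} \cite{comments} examined the outer bound of Reznic
\emph{et al.} \cite{reznic} and Tian \emph{et al.} \cite{tian} for sending
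a Gaussian source over a Gaussian broadcast channel, and showed that it
improves on the trivial bound precisely under bandwidth expansion. They
explained this by a general principle. A code creates a virtual broadcast
channel from the source to the reconstructions, whose capacity region
cannot exceed that of the physical channel. Khezeli and Chen
\cite{kc15,kc16} developed this principle for general two-user channels.
For $K$-user degraded channels, Yu \emph{et al.} \cite{yll} gave a
stronger, nested form, in which each virtual receiver also sees the
reconstructions of the weaker ones. The result of \cite{comments}
compares such a bound with the trivial one. It leaves open how far the
bound can be from the truth.

We answer this question in the worst case over finite-alphabet sources
and distortion measures, for each fixed Gaussian or discrete memoryless
channel with positive point-to-point capacities. The gap is measured as a
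ratio of bandwidths. The basic bound has exactly the same worst-case gap
as the trivial bound (Theorem~\ref{thm:general}). This holds even for
channels whose capacity region has no known computable description. On
degraded channels, the nested bound has exactly the same worst-case gap
as the cut-set bound (Theorem~\ref{thm:nested}). Moreover, two channels
with the same capacity region can need bandwidths in a ratio arbitrarily
close to $K$ for the same task (Corollary~\ref{cor:barrier}). We do not
determine the gap for the Gaussian source with squared error.

The proofs rest on a new outer bound (Theorem~\ref{thm:outer}). Its
auxiliary random variables may depend on the reconstructions, whereas the
remote sources of \cite{reznic,tian,kc16} are generated from the source
alone. Roughly, it says that if the virtual channel has little noise
entropy, then its entire \emph{cut-set} region must nearly fit inside the
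physical capacity region. We then construct sources for which the cut-set
region is large while the virtual capacity region is small.

Several ingredients are borrowed. The upper bounds on the gaps are
separation arguments of the kind given by Mendlovic and Feder \cite{mf}.
Comparing two conditionally independent outputs of a channel is a
technique from the relay channel \cite{zhang,wox,lo}. Steinberg
\cite{steinberg} showed that separation is optimal on degraded channels
when the encoder must know the reconstructions, and our proof can be
read as enforcing such knowledge at a bounded cost. Trading a Markov
condition for a penalty term is familiar from strong converses
\cite{tw}. The source in Theorem~\ref{thm:general} adapts the
probabilistic construction of randomness extractors \cite{vadhan}.

Section II recalls the existing bounds, proves the new one, and
determines the two gaps. Section III discusses the scope of the results.

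\subsection*{Preliminaries}

Logarithms are natural, $h_2$ is the binary entropy function, and
$[K]=\{1,\dots,K\}$. Throughout, the channel $p_{Y_1,\dots,Y_K|X}$ is
memoryless and is either discrete, with finite alphabets, or Gaussian,
with power $P$ and noise variances $N_1>\dots>N_K>0$. Its point-to-point
capacities satisfy $0<C_1\le\dots\le C_K$, and $\cC$ is its
private-message capacity region. For $r\in\mathbb{R}_+^K$, let
\begin{equation}
\|r\|=\min\{\beta\ge0:r\in\beta\cC\}.
\end{equation}
The set $\cC$ is compact, convex and closed under decreasing the rates.
Hence $\|\cdot\|$ is homogeneous, subadditive, nondecreasing and
continuous. Time sharing gives
\begin{equation}
\|r\|\le\sum_{k=1}^K r_k/C_k.\label{eq:ts}
\end{equation}
For $x\ge0$, put $\theta=\sqrt{x/2}$ and
\begin{equation}
\psi_k(x)=\begin{cases}
h_2(\min\{\theta,\frac12\})+\theta\log|\mathcal{Y}_k|,&\text{discrete channel},\\
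x+\sqrt{2x},&\text{Gaussian channel}.
\end{cases}
\end{equation}
Each $\psi_k$ is continuous and nondecreasing, with $\psi_k(0)=0$.

The first lemma is a variant of the relay channel inequalities cited
above. We include a proof because $W$ need not be a function of the
output. The discrete case follows the coupling method of \cite{pw}, and
the Gaussian case follows \cite{lo}.

\begin{lem}\label{lem:fresh}
Let $A$ be a finite random variable and $X^n$ a function of $A$. Let
$Y^n$ be the resulting output at receiver $k$, and let $W$ be any finite
random variable jointly distributed with $(A,Y^n)$. Let $\tilde Y^n$ be a
second output for the same input, conditionally independent of $(W,Y^n)$
given $A$. Then
\begin{equation}
H(W|\tilde Y^n)\le H(W|Y^n)+n\psi_k\Bigl(\frac1nI(W;Y^n|A)\Bigr).
\label{eq:fresh}
\end{equation}
\end{lem}

\begin{IEEEproof}
Write $\Delta(a,w)=D(P_{Y^n|a,w}\|P_{Y^n|a})$ and $x=I(W;Y^n|A)/n$, so
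that $\E\Delta(A,W)=nx$.

Suppose that the channel is discrete. Since $P_{Y^n|a}$ is a product
measure, Marton's transportation inequality \cite{marton86} couples
$Y^n\sim P_{Y^n|a,w}$ and $\tilde Y^n\sim P_{Y^n|a}$ with expected
Hamming distance at most $\sqrt{n\Delta(a,w)/2}$. Using these couplings
changes neither the law of $(A,W,Y^n)$ nor that of $(A,W,\tilde Y^n)$. By
Jensen's inequality the overall expected distance is at most
$n\sqrt{x/2}$. Fano's inequality in each coordinate and the concavity of
$h_2$ give $H(Y^n|\tilde Y^n)\le n\psi_k(x)$. Now use
$H(W|\tilde Y^n)\le H(W|Y^n)+H(Y^n|\tilde Y^n)$.

Suppose that the channel is Gaussian, and fix $0<\gamma<1$. Write
$\tilde Y^n=\bar Y^n+Z^n$, where $\bar Y^n-X^n$ and $Z^n$ are independent
white Gaussian noises of variances $(1-\gamma)N_k$ and $\gamma N_k$.
Define the conditional pmf $\pi(w|y^n)=\E\,p_{W|Y^n}(w|y^n+Z^n)$. Then
\begin{align}
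\E[\log\pi(w|\bar Y^n)\mid A=a]
&\ge\frac1\gamma\log\E[p_{W|Y^n}(w|Y^n)^\gamma\mid A=a]\label{eq:borell}\\
&\ge\E[\log p_{W|Y^n}(w|Y^n)\mid A=a,W=w]-\frac{\Delta(a,w)}\gamma.
\label{eq:dv}
\end{align}
Here \eqref{eq:borell} is Borell's reverse hypercontractive inequality
\cite{borell}, namely $\exp(\E\log T_\rho f)\ge(\E f^\gamma)^{1/\gamma}$
for $f>0$ and the Gaussian noise operator $T_\rho$ with
$\rho^2=1-\gamma$. Inequality \eqref{eq:dv} is the variational formula
for relative entropy. Averaging over $(a,w)$ yields
$H(W|\bar Y^n)\le H(W|Y^n)+nx/\gamma$. In addition,
\[
H(W|\tilde Y^n)-H(W|\bar Y^n)\le I(X^n;\bar Y^n|\tilde Y^n)
\le h(Z^n)-h(Z^n|\tilde Y^n,X^n)=\frac n2\log\frac1{1-\gamma}.
\]
With $\gamma=2t/(1+2t)$, the two losses total at most $n(x+x/(2t)+t)$.
Taking the infimum over $t>0$ gives \eqref{eq:fresh}.
\end{IEEEproof}

The second lemma is Marton's inner bound without a common codeword,
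applied to $n$ uses of the channel. A random map from the auxiliaries to
the input is absorbed into the channel, and the Gaussian case follows by
the usual quantization of the outputs.

\begin{lem}[Marton's inner bound]\label{lem:marton}
\cite{marton79}, \cite[Ch. 8]{egk}
Let $(W_1,\dots,W_K)\to X^n\to(Y_1^n,\dots,Y_K^n)$ be a Markov chain,
where the $W_k$ and $X^n$ take finitely many values, and
$\sum_i\E X(i)^2\le nP$ in the Gaussian case. Write $W_G=(W_k)_{k\in G}$.
If $R\in\mathbb{R}_+^K$ satisfies
\[
\sum_{k\in G}R_k\le H(W_G)-\sum_{k\in G}H(W_k|Y_k^n)
\quad\text{for all }G\subseteq\{k:R_k>0\},
\]
then $R\in n\cC$.
\end{lem}

\section{Main Results}

A \emph{problem} $\Pi$ consists of a memoryless source $p_S$, distortion
measures $d_k$ and targets $D_k$, $k\in[K]$. All source and
reconstruction alphabets are finite, and the $d_k$ take finite
nonnegative values. An $(m,n)$ code maps $S^m$ to $X^n$, with
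$\sum_i\E X(i)^2\le nP$ in the Gaussian case, and maps each $Y_k^n$ to a
reconstruction $\hS_k^m$. A bandwidth factor $b>0$ is \emph{achievable}
if, for every $\epsilon>0$, some code has $n\le(b+\epsilon)m$ and
$\frac1m\sum_i\E d_k(S(i),\hS_k(i))\le D_k+\epsilon$ for all $k$. The
infimum of the achievable factors is denoted by $b^*(\Pi)$.

Write $\hS=(\hS_1,\dots,\hS_K)$. A virtual channel $p_{\hS|S}$ is
\emph{admissible} if $\E d_k(S,\hS_k)\le D_k$ for all $k$. Let
$\cC(p_S,p_{\hS|S})$ be its private-message capacity region for codes
whose input distribution, averaged over time and messages, tends to
$p_S$. We say that $\Pi$ satisfies the \emph{virtual-channel bound} at
$b$ if some admissible virtual channel obeys
\begin{equation}
\cC(p_S,p_{\hS|S})\subseteq b\,\cC.\label{eq:vc}
\end{equation}
This is the condition described in \cite[Sec. III]{comments}, written for
a general source. Restricting it to the coordinate axes gives the
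\emph{trivial bound}
\begin{equation}
I(S;\hS_k)\le bC_k,\quad k\in[K].\label{eq:trivial}
\end{equation}

For a degraded channel $X\to Y_K\to\dots\to Y_1$, let $\cR(p_X)$ be the
set of $R\in\mathbb{R}_+^K$ such that
\[
\sum_{j\le k}R_j\le\sum_{j\le k}I(V_j;Y_j|V_{j-1}),\quad k\in[K],
\]
for some Markov chain $V_1\to\dots\to V_K=X\to(Y_1,\dots,Y_K)$, with $V_0$
constant. In the Gaussian case, every input law $p_X$ is understood to
satisfy $\E X^2\le P$. The following bound is known.

\begin{thm}\label{thm:yll}
\cite[Thm. 2 and Rem. 1]{yll} Let the channel be degraded. If $b$ is
achievable, then there are an admissible $p_{\hS|S}$ and an input law
$p_X$ such that
\begin{equation}
\bigl(I(T_k;\hS_1,\dots,\hS_k|T_{k-1})\bigr)_{k\in[K]}\in b\,\cR(p_X)
\label{eq:nested}
\end{equation}
for every Markov chain $T_1\to\dots\to T_K=S\to\hS$, with $T_0$ constant.
\end{thm}

We call this the \emph{nested bound}. Taking $T_j$ constant for $j<k$ and
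$T_j=S$ for $j\ge k$ shows that it implies the \emph{cut-set bound}
\begin{equation}
I(S;\hS_1,\dots,\hS_k)\le bI(X;Y_k),\quad k\in[K].\label{eq:cut}
\end{equation}
Thus the successive refinement condition that accompanies
\eqref{eq:nested} in \cite{yll} is included. Define
\begin{equation}
\kappa=\|(C_1,\dots,C_K)\|,\qquad
\kappa'=\sup_{p_X}\|(c_1,c_2-c_1,\dots,c_K-c_{K-1})\|,
\end{equation}
where $c_k=I(X;Y_k)$, and $\kappa'$ is defined only for degraded
channels. Both are at most $K$ by \eqref{eq:ts}.

\begin{prop}\label{prop:upper}
If $\Pi$ satisfies the trivial bound at $b$, then $b^*(\Pi)\le\kappa b$.
If the channel is degraded and $\Pi$ satisfies the cut-set bound at $b$,
then $b^*(\Pi)\le\kappa'b$.
\end{prop}

\begin{IEEEproof}
Under \eqref{eq:trivial}, send receiver $k$ the index of its own
rate-distortion code, of rate arbitrarily close to $bC_k$. Under
\eqref{eq:cut}, use a successive refinement code. Such a code exists
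whenever, for each $k$, the first $k$ layers have total rate above
$I(S;\hS_1,\dots,\hS_k)$ \cite{rimoldi}. Layer rates arbitrarily close to
$b(c_k-c_{k-1})$, with $c_0=0$, therefore suffice, and by degradedness
receiver $k$ can decode the first $k$ layers. In both cases, random
cyclic shifts make the indices independent and uniform, and one can then
fix shifts with small error probability.
\end{IEEEproof}

Proposition~\ref{prop:upper} limits how much the existing bounds can be
improved. To show that these limits are approached, we need a new outer
bound.

\begin{thm}\label{thm:outer}
Let the channel be discrete or Gaussian, not necessarily degraded. If $b$
is achievable, then there is an admissible $p_{\hS|S}$ with the following
property. For any $p_{U_1,\dots,U_K|S,\hS}$ with finite alphabets, and any
$r\in\mathbb{R}_+^K$ such that
\begin{equation}
\sum_{k\in G}r_k\le I(S;U_G)+H(U_G|S,\hS)\quad\text{for all }G\subseteq[K],
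\label{eq:poly}
\end{equation}
we have $\bigl((r_k-\eta_k)^+\bigr)_{k\in[K]}\in b\,\cC$, where
\begin{equation}
\eta_k=H(U_k|\hS_k)+b\,\psi_k\Bigl(\frac1bI(U_k;\hS|S)\Bigr).
\end{equation}
\end{thm}

\begin{rem}
If $(U_1,\dots,U_K)\to S\to\hS$ is a Markov chain, the terms with $\psi_k$
vanish. The theorem then says that the rates of Lemma~\ref{lem:marton}
for the virtual channel lie in $b\,\cC$, which is a consequence of
\eqref{eq:vc}. The new feature is that the Markov condition may be
violated at a price. For $U_k=\hS_k$, the region \eqref{eq:poly} is the
cut-set region of the virtual channel.
\end{rem}

\begin{IEEEproof}
\textbf{Step 1}: Take a sequence of codes that achieves $b$. By
concatenating copies of a code and adding idle channel uses, we may
assume that $n/m\to b$. For each code, consider the law of
$(S(i),\hS(i))$ averaged over $i\in[m]$. Along a subsequence these laws
converge to $p_Sp_{\hS|S}$, where $p_{\hS|S}$ is admissible.

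\textbf{Step 2}: Fix $p_{U_1,\dots,U_K|S,\hS}$. For a given code, apply it
independently to each letter of $(S^m,\hS^m)$, and put $W_k=U_k^m$. In
this step, single-letter quantities refer to the averaged law of that
code. Since the source letters are i.i.d.,
\begin{align}
H(W_G)&\ge I(S^m;W_G)+H(W_G|S^m,\hS^m)\nonumber\\
&\ge mI(S;U_G)+mH(U_G|S,\hS).\label{eq:joint}
\end{align}
Since $\hS_k^m$ is a function of $Y_k^n$,
\begin{equation}
H(W_k|Y_k^n)\le mH(U_k|\hS_k).\label{eq:equiv}
\end{equation}
Since $W_k\to(S^m,\hS^m)\to Y_k^n$ is a Markov chain,
\begin{equation}
I(W_k;Y_k^n|S^m)\le H(W_k|S^m)-H(W_k|S^m,\hS^m)\le mI(U_k;\hS|S).
\label{eq:noise}
\end{equation}

\textbf{Step 3}: Send the same $X^n$ through an independent copy of the
channel, with outputs $\tilde Y_k^n$. Then
$(W_1,\dots,W_K)\to X^n\to(\tilde Y_1^n,\dots,\tilde Y_K^n)$ is a Markov
chain. Lemma~\ref{lem:fresh} with $A=S^m$, together with
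\eqref{eq:equiv}, \eqref{eq:noise} and continuity, gives
$H(W_k|\tilde Y_k^n)\le m(\eta_k+o(1))$ along the subsequence. Similarly,
\eqref{eq:joint} and \eqref{eq:poly} give
$H(W_G)\ge m(\sum_{k\in G}r_k-o(1))$. For any $\xi>0$, the rates
$R_k=m(r_k-\eta_k-\xi)^+$ therefore eventually satisfy the conditions of
Lemma~\ref{lem:marton}, so $R\in n\cC$. Divide by $m$, pass to the limit,
and let $\xi\to0$.
\end{IEEEproof}

We use the theorem in the following form. Let
$\omega(x)=\sum_k(x+\psi_k(x))/C_k$. This function depends only on the
channel, and $\omega(x)\to0$ as $x\to0$.

\begin{cor}\label{cor:tool}
Let $r\in\mathbb{R}_+^K$ and $\epsilon>0$, and let each $U_k$ be a
function of $(S,\hS_k)$. Suppose that every admissible virtual channel
satisfies
\begin{equation}
H(U_k|S)\le\epsilon,\qquad H(U_k|\hS_k)\le\epsilon,\qquad
\sum_{k\in G}r_k\le I(S;U_G)\label{eq:three}
\end{equation}
for all $k$ and $G$. Then every achievable $b$ obeys
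$\|r\|\le b(1+\omega(\epsilon/b))$.
\end{cor}

\begin{IEEEproof}
In Theorem~\ref{thm:outer} we have
$\eta_k\le\epsilon+b\psi_k(\epsilon/b)$ and $\|r\|\le b+\|\eta\|$. Apply
\eqref{eq:ts} to $\eta$.
\end{IEEEproof}

To verify the last condition in \eqref{eq:three}, we use an elementary
fact. If $U=u$ forces $S$ to lie in a set $B(u)$, then
$D(p_{S|u}\|p_S)\ge-\log p_S(B(u))$, and so
\begin{equation}
I(S;U)\ge\E\log\frac1{p_S(B(U))}.\label{eq:support}
\end{equation}
We can now determine the gap of the virtual-channel bound.

\begin{thm}\label{thm:general}
Let the channel be discrete or Gaussian, not necessarily degraded, with
all $C_k>0$. For every $b>0$,
\begin{equation}
\sup\{b^*(\Pi):\Pi\text{ satisfies the virtual-channel bound at }b\}
=\kappa b.
\end{equation}
\end{thm}

\begin{rem}
By Proposition~\ref{prop:upper}, the supremum is the same for the trivial
bound. In particular, \eqref{eq:vc} is sufficient for all problems on a
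given channel if and only if $\cC$ is the whole box $\prod_k[0,C_k]$.
\end{rem}

In the example, each receiver must output a hash of the source letter,
using any function from its own family. The next lemma provides families
that reveal almost the same amount about every input distribution,
although functions from different families reveal nearly independent
parts of a uniform input.

\begin{lem}\label{lem:hash}
Fix $K$. For a sufficiently large integer $q$, put $L=\log q$,
$\ell=\lceil L^4\rceil$ and $\cS=[q^{K+1}]$. There are functions
$g_{k,j}:\cS\to[q]$, $k\in[K]$, $j\in[\ell]$, with the following
properties.
\begin{enumerate}
\item[(a)] For every $G\subseteq[K]$ and all $(j_k,v_k)_{k\in G}$, at most
a fraction $2q^{-|G|}$ of the $s\in\cS$ satisfy $g_{k,j_k}(s)=v_k$ for all
$k\in G$.
\item[(b)] For a pmf $\mu$ on $\cS$, let
$F_k(\mu)=\frac1\ell\sum_jH(g_{k,j}(S))$ with $S\sim\mu$. Then
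$|F_k(\mu)-F_1(\mu)|\le2\log L$ for all $k$ and $\mu$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Choose all values $g_{k,j}(s)$ independently and uniformly. For $G=[K]$,
the number of solutions in (a) is binomial with mean $q$, and exceeds
$2q$ with probability at most $e^{-q/3}$. There are $(\ell q)^K$ cases, so
all of them hold with probability tending to one. Summing over the
omitted values gives (a) for smaller $G$.

For (b), let $\Lambda=\log|\cS|$, and first let $\mu_B$ be uniform on a set
$B$ of size $t\ge2$. The quantity $F_k(\mu_B)$ depends on $t\ell$
independent values, and its mean does not depend on $k$. The increments
of $-x\log x$ on the grid $\{0,1/t,\dots,1\}$ have magnitude at most
$(\log t)/t$. Hence changing one value changes $F_k(\mu_B)$ by at most
$2\Lambda/(t\ell)$. The bounded differences inequality \cite{mcdiarmid}
gives
\[
\Prb\bigl(|F_k(\mu_B)-\E F_k(\mu_B)|>1\bigr)\le2e^{-t\ell/(2\Lambda^2)}.
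\]
There are at most $e^{t\Lambda}$ sets of size $t$, and
$\ell/\Lambda^3\to\infty$. Thus, with probability tending to one,
\begin{equation}
|F_k(\mu_B)-F_1(\mu_B)|\le2\quad\text{for all $k$ and all nonempty }B,
\label{eq:flat}
\end{equation}
the case $|B|=1$ being trivial. Fix functions satisfying (a) and
\eqref{eq:flat}.

For a general $\mu$, binary expansion gives
$\mu(s)=\sum_{i\ge0}2^{-i}\mathbf{1}\{s\in B_i\}$. So $S\sim\mu$ can be
generated by drawing $\tau$ with $\Prb(\tau=i)=2^{-i}|B_i|$, and then
drawing $S$ uniformly from $B_\tau$. Since
$\Prb(\tau\ge i)\le2^{1-i}|\cS|$, we have $\E\tau=O(L)$ and
$H(\tau)\le1+\log(1+\E\tau)\le\log L+O(1)$, uniformly in $\mu$.
Conditioning on $\tau$ gives
\[
0\le F_k(\mu)-\E F_k(\mu_{B_\tau})\le H(\tau).
\]
By \eqref{eq:flat}, $|F_k(\mu)-F_1(\mu)|\le2+H(\tau)\le2\log L$ for large
$q$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:general}]
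The upper bound is in Proposition~\ref{prop:upper}. We construct problems
that approach it.

\textbf{Step 1}: Take the functions of Lemma~\ref{lem:hash}, and put
$a_k=C_k/C_K$. For large $q$, choose $\delta\in(0,\frac12)$ such that
\begin{equation}
h_2(\delta)+\delta(L+\log\ell+4K\log L)=bC_K.\label{eq:delta}
\end{equation}
Then $\delta=O(1/L)$, and consequently $\delta L\to bC_K$ as $q\to\infty$.

The source equals $0$ with probability $1-\delta$ and is otherwise
uniform on $\cS$. Each reconstruction alphabet is
$\{0\}\cup([\ell]\times[q])$. Say that receiver $k$ \emph{succeeds} if
$s\ne0$ and $\hat s_k=(j,g_{k,j}(s))$ for some $j$. Let $d_k$ be $0$ on
success and $1$ otherwise, and let $D_k=1-\delta a_k$. Call this problem
$\Pi_q$.

\textbf{Step 2}: We show that $\Pi_q$ satisfies the virtual-channel bound
at $b$. Let $Z_k=0$ if $S=0$, and otherwise let $Z_k=(J_k,g_{k,J_k}(S))$,
where the $J_k$ are independent and uniform on $[\ell]$. Independently,
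let $\hS_k=Z_k$ with probability $a_k$, and $\hS_k=0$ otherwise. This
virtual channel is admissible.

Feed this channel with an arbitrary input $S$, and let $V$ be finite with
$V\to S\to(Z_1,\dots,Z_K)$. If $\mu_v$ is the law of $S$ given $V=v$ and
$S\ne0$, then
\[
H(Z_k|V)=H(\mathbf{1}\{S\ne0\}|V)
+\sum_v\Prb(V=v,S\ne0)\bigl(\log\ell+F_k(\mu_v)\bigr).
\]
Property (b) therefore gives
\begin{equation}
|H(Z_k|V)-H(Z_1|V)|\le2\,\Prb(S\ne0)\log L.\label{eq:swap1}
\end{equation}

Now consider reliable codes of length $\nu\to\infty$ for the virtual
channel, with independent messages $M_k$ of rates $R_k$, and with average
input law tending to $p_S$. Write $M^k=(M_1,\dots,M_k)$ and
$Z_k(E)=(Z_k(i))_{i\in E}$ for $E\subseteq[\nu]$. Replace $Z_k(i)$ by
$Z_1(i)$ one coordinate at a time, and apply \eqref{eq:swap1} with $V$
consisting of $M^j$ and the other coordinates. For $0\le j\le K$, this
yields
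\begin{equation}
|H(Z_k(E)|M^j)-H(Z_1(E)|M^j)|\le2\log L\sum_{i\in E}\Prb(S(i)\ne0).
\label{eq:swap}
\end{equation}
Let the random set $E_a$ contain each time independently with probability
$a$, and define
\[
f_j(a)=\frac1aH(Z_1(E_a)|M^j,E_a).
\]
The entropy in this definition vanishes at $a=0$. It is concave in $a$,
because its derivative
$\sum_iH(Z_1(i)|Z_1(E_a\setminus\{i\}),M^j,E_a)$ is nonincreasing. Hence
$f_j$ is nonincreasing. The output of virtual receiver $k$ is a function
of $(E_{a_k},Z_k(E_{a_k}))$. By Fano's inequality and \eqref{eq:swap},
\begin{align*}
\frac{\nu R_k}{a_k}
&\le\frac1{a_k}I(M_k;Z_k(E_{a_k})|M^{k-1},E_{a_k})+o(\nu)\\
&\le f_{k-1}(a_k)-f_k(a_k)+4\nu\delta\log L+o(\nu).
\end{align*}
Sum over $k$, using $f_k(a_{k+1})\le f_k(a_k)$, $f_K\ge0$, and
\[
f_0(a_1)\le\sum_iH(Z_1(i))\le\nu\bigl(h_2(\delta)+\delta(L+\log\ell)\bigr)+o(\nu).
\]
By \eqref{eq:delta} we obtain $\sum_kR_k/a_k\le bC_K$, that is,
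$\sum_kR_k/C_k\le b$. Now \eqref{eq:ts} gives \eqref{eq:vc}.

\textbf{Step 3}: We bound $b^*(\Pi_q)$ from below. Consider any
admissible virtual channel. Let $U_k=\hS_k$ if receiver $k$ succeeds, and
$U_k=0$ otherwise. The probability of success lies between $\delta a_k$
and $\delta$, and therefore
\[
H(U_k|\hS_k)\le h_2(\delta),\qquad H(U_k|S)\le\delta\log(\ell+1).
\]
Both bounds tend to zero as $q\to\infty$. By (a), a value of $U_G$ with
$t\ge1$ nonzero entries confines $S$ to a set of probability at most
$2\delta q^{-t}\le q^{-t}$. Thus \eqref{eq:support} gives
\[
I(S;U_G)\ge L\sum_{k\in G}\Prb(U_k\ne0)\ge\delta L\sum_{k\in G}a_k.
\]
So Corollary~\ref{cor:tool} applies with $r_k=\delta La_k\to bC_k$ and
$\epsilon\to0$. Any fixed factor that is achievable for infinitely many
$\Pi_q$ is therefore at least $\|(bC_1,\dots,bC_K)\|=\kappa b$. Hence
$\liminf_qb^*(\Pi_q)\ge\kappa b$.
\end{IEEEproof}

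On a degraded channel, the nested bound uses the joint law of the
reconstructions, so it can detect that the receivers above want different
information. The next theorem gives the gap that remains.

\begin{thm}\label{thm:nested}
Let the channel be Gaussian, or discrete and degraded, with all $C_k>0$.
For every $b>0$,
\begin{equation}
\sup\{b^*(\Pi):\Pi\text{ satisfies the nested bound at }b\}=\kappa'b,
\end{equation}
and the supremum may be restricted to Hamming distortion. Moreover, for
every $\lambda<\kappa'$ and all sufficiently small $b>0$, some problem
with a binary source and Hamming distortion satisfies the nested bound at
$b$ and has $b^*(\Pi)>\lambda b$.
\end{thm}

\begin{rem}
By Proposition~\ref{prop:upper}, the supremum is the same for the cut-set
bound. Thus the nested bound is tight for all problems on a given channel
only when the cut-set bound already is. Theorem~\ref{thm:outer} improves
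on the nested bound by factors approaching $\kappa'$, and no outer bound
can improve on it by more.
\end{rem}

\begin{IEEEproof}
The upper bound is in Proposition~\ref{prop:upper}. Fix $p_X$ with
$c_K>0$, and put $a_k=c_k/c_K$, $a_0=0$ and
$\beta=\|(c_k-c_{k-1})_{k\in[K]}\|$. For an integer $q\ge1$ and
$0<\delta\le1$, let $S$ equal $0$ with probability $1-\delta$ and
otherwise be uniform on $[q]$. Use Hamming distortion with
$D_k=\delta(1-a_k)$. Call this problem $\Pi_{q,\delta}$, and put
\[
L=\log(q/\delta),\qquad b_0=\delta(L+1)/c_K.
\]
Note that $H(S)=\delta L-(1-\delta)\log(1-\delta)\le b_0c_K$. We assume
$L>0$.

\textbf{Step 1}: We show that $\Pi_{q,\delta}$ satisfies the nested bound
at $b_0$. Let $\Theta$ be uniform on $[0,1]$ and independent of
everything else. Put $\hS_k=S$ if $\Theta<a_k$, and $\hS_k=0$ otherwise.
This virtual channel is admissible. For any chain
$T_1\to\dots\to T_K=S$, the numbers $w_k=I(T_k;S|T_{k-1})/H(S)$ sum to
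one. Since $(\hS_1,\dots,\hS_k)$ is a function of $(\Theta,\hS_k)$,
\[
I(T_k;\hS_1,\dots,\hS_k|T_{k-1})\le a_kw_kH(S)\le b_0w_kc_k.
\]
Let $Q$ be independent of $X$ with $\Prb(Q=k)=w_k$. For $1\le k<K$, let
$V_k=(Q,X)$ if $Q\le k$, and $V_k=Q$ otherwise. With $V_K=X$, we get
$I(V_k;Y_k|V_{k-1})=w_kc_k$ for every $k$. This proves \eqref{eq:nested}.

\textbf{Step 2}: Consider any admissible virtual channel. Let $U_k=S$ if
$\hS_k=S$, and $U_k=0$ otherwise. Then
\[
\Prb(U_k\ne0)\ge\delta-D_k=\delta a_k,\qquad
\Prb(\hS_k\ne0)\le\delta+D_k\le2\delta.
\]
Given either $S$ or $\hS_k$, the variable $U_k$ has at most two possible
values, and only one if the given value is $0$. So $H(U_k|S)$ and
$H(U_k|\hS_k)$ are at most $2\delta$. A nonzero $U_k$ determines $S$.
Hence \eqref{eq:support} gives, for nonempty $G$,
\[
I(S;U_G)\ge\delta L\max_{k\in G}a_k\ge\delta L\sum_{k\in G}(a_k-a_{k-1}).
\]
Apply Corollary~\ref{cor:tool} with $r_k=\delta L(a_k-a_{k-1})$ and
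$\epsilon=2\delta$. If $\lambda b_0$ is achievable, then
\[
\frac L{L+1}\,\beta\le
\lambda\Bigl(1+\omega\Bigl(\frac{2c_K}{\lambda(L+1)}\Bigr)\Bigr).
\]
It follows that
\begin{equation}
\liminf b^*(\Pi_{q,\delta})/b_0\ge\beta\quad\text{whenever }L\to\infty.
\label{eq:limit}
\end{equation}

\textbf{Step 3}: Choose $p_X$ with $\beta$ as close to $\kappa'$ as
desired. For a prescribed $b$, let $q\to\infty$ and choose $\delta$ so
that $b_0=b$, which is possible by continuity. For the last assertion,
take $q=1$ and $\delta\to0$, so that $b_0$ runs through all small positive
values. In both cases $L\to\infty$, and \eqref{eq:limit} applies.
\end{IEEEproof}

The constants are explicit for the standard channels.

\begin{cor}\label{cor:values}
For the Gaussian channel, with $\Delta N_k=N_k-N_{k+1}$ and $N_{K+1}=0$,
the two gaps are determined by
\begin{equation}
\sum_{k=1}^K\Delta N_k\prod_{j=1}^k\Bigl(1+\frac P{N_j}\Bigr)^{1/\kappa}
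=\sum_{k=1}^K\Delta N_k\Bigl(1+\frac P{N_k}\Bigr)^{1/\kappa'}=P+N_1.
\label{eq:gauss}
\end{equation}
Both exceed one if $K\ge2$. As $P\to0$, they tend to $K$ and
$\sum_k\Delta N_k/N_k$, respectively. For an erasure broadcast channel
with reception probabilities $0=p_0<p_1\le\dots\le p_K$,
\begin{equation}
\kappa=K,\qquad\kappa'=\sum_{k=1}^K\Bigl(1-\frac{p_{k-1}}{p_k}\Bigr).
\end{equation}
\end{cor}

\begin{IEEEproof}
The Gaussian capacity region is given by
$\sum_k\Delta N_k\exp(2\sum_{j\le k}R_j)\le P+N_1$ \cite[(22)]{tian}, and
a Gaussian input maximizes all $c_k$ at once. This gives
\eqref{eq:gauss}. With exponent one, both sums are at least
$N_1+P\sum_k\Delta N_k/N_k$, which exceeds $N_1+P$ for $K\ge2$. The limits
follow by expanding to first order in $P$. The erasure channel has
capacity region $\sum_kR_k/p_k\le\log|\mathcal{X}|$, and $c_k=p_kH(X)$.
\end{IEEEproof}

Finally, a factor of $K$ cannot be avoided by using the capacity region
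in some other way.

\begin{cor}\label{cor:barrier}
For every $K\ge2$ and $\epsilon>0$, there are two degraded discrete
channels with the same input alphabet and the same capacity region, and a
problem $\Pi$, such that $b^*(\Pi)\le1$ on the first channel and
$b^*(\Pi)\ge K-\epsilon$ on the second. For two channels with the same
capacity region, the values of $b^*(\Pi)$ are always within a factor $K$.
\end{cor}

\begin{IEEEproof}
Let $p_k=\alpha^{K-k}$ with $0<\alpha<\min\{1,\epsilon/K\}$. Both channels
have input alphabet $\{0,1\}^t$. The first delivers the whole input to
receiver $k$ with probability $p_k$. The second delivers each bit
independently with probability $p_k$. Both have capacity region
$\sum_kR_k/p_k\le t\log2$. Take a uniform source on $2^t$ letters with
Hamming distortion and $D_k=1-p_k$. Uncoded transmission gives
$b^*(\Pi)\le1$ on the first channel.

One use of the second channel is $t$ uses of a binary erasure broadcast
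channel. Apply \eqref{eq:limit} to the latter, with uniform input,
$\delta=1$ and $q=2^t$. Then $b_0/t\to1$ and
$\beta=K-(K-1)\alpha>K-\epsilon$, which proves the first claim for large
$t$. The second follows from Proposition~\ref{prop:upper}, since the
trivial bound is necessary for achievability and is the same for both
channels.
\end{IEEEproof}

\section{Concluding Remarks}

We determined the worst-case bandwidth gaps of the virtual-channel bound
and of its nested form over finite-alphabet problems. Neither depends on
the bandwidth factor. Thus the advantage over the trivial bound that
\cite{comments} established for the Gaussian source under expansion gives
no advantage in the worst case over sources.

The examples also show what the capacity region fails to record. A
virtual channel may have a small capacity region only because its sender
does not know a few random bits, such as which letters are erased or
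which hash is used. If these bits are few compared with the number of
physical channel uses, then by Lemma~\ref{lem:fresh} the encoder could
have drawn them itself at little cost. The physical channel must then
support nearly the much larger region that results.

Two questions remain open here. First, Theorem~\ref{thm:outer} is
effective when its penalty terms are small, and we draw no conclusion
from it about the Gaussian source with squared error, or about the
conjecture at the end of \cite{comments}. Second, one can add conditions
that involve groups of receivers on nondegraded channels, or the remote
channels of \cite[Thm. 1]{yll}. We have not determined the worst-case gaps
of those bounds.

\end{document}
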